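# Why Heterogeneity Helps: Minimax Optimal Boosting for Smooth Functions with Jumps

Claude

*Autonomous unpublished manuscript*

## Abstract

Heterogeneous boosting machines, such as SnapBoost, choose at random at each iteration between a decision tree and a linear regressor on Fourier features. They are reported to generalize better than homogeneous machines, but existing theory does not explain why. In this work, we prove that heterogeneity improves the statistical rate of convergence. We consider regression on $[0,1]^d$ with dependent features, where the target is an $\alpha$-smooth function plus finitely many jumps at unknown thresholds. We show that randomly mixing greedy stumps with a Fourier regressor, with squared loss and early stopping, attains the minimax rate $n^{-2\alpha/(2\alpha+d)}$. If the smooth part is analytic, the risk is $1/n$ up to logarithmic factors. On the same problems, every method that uses the features only through their ranks has worst-case risk of order at least $n^{-2/3}$. This includes standard tree ensembles of any depth, however they are tuned. For linear smoothers, the corresponding limit is $n^{-1/2}$. The proof shows that the Fourier iterations precondition the stumps, so that boosting converges linearly to the accuracy of an oracle that knows the thresholds.

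## 1 Introduction

Most boosting software draws all of its base hypotheses from a single class of decision trees. Two frameworks that depart from this practice are KTBoost [20] and SnapBoost [17]. KTBoost fits both a tree and a kernel ridge regressor at each iteration and keeps the better one. SnapBoost, a realization of the Heterogeneous Newton Boosting Machine (HNBM) of Parnell et al., flips a biased coin and fits either a tree or a linear regressor on Fourier features. Both papers report lower test loss than tree boosting.

The usual explanation is that the trees learn the discontinuities and the other learner supplies the smooth part. Sigrist [20] illustrates this with stumps on a sine wave with five jumps, and asks for risk bounds that would account for the gain. The theorem in [17] cannot do so, since it concerns convergence to the minimum of the training loss.

It is not evident that boosting divides the work in this way. Each learner is fitted to the whole residual. The trees therefore build staircases on the smooth part, and the Fourier regressor oscillates around the jumps. No base hypothesis is ever refitted, and greedy methods without refitting can be polynomially slow at undoing such errors [14]. Moreover, stumps with neighboring thresholds are almost collinear, which rules out the usual incoherence and sparse eigenvalue assumptions.

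The goal of our work is to show that, for a suitable mixture, the machine nevertheless finds the right decomposition.

**Contributions.** Our results are as follows:

- For an HNBM with one linear and one greedy subclass, we prove linear convergence and an oracle inequality under a *margin condition* that permits arbitrarily collinear hypotheses (Theorem 2).
- We show that Fourier features make stumps satisfy this condition, for every continuous positive feature density (Lemma 3).
- We deduce an out-of-sample oracle inequality, and minimax optimality for smooth functions with jumps with no logarithmic loss (Theorem 4 and Corollary 5).
- We show that both homogeneous alternatives are polynomially worse when $\alpha>d$ (Theorem 6).

### 1.1 Related Work

**Heterogeneous Boosting.** Rademacher bounds for heterogeneous ensembles appear in [5, 6], and training-loss rates for randomized and Newton boosting in [15, 17, 27]. To our knowledge, no previous result shows that a heterogeneous machine has a better statistical rate than each of its components.

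**Early Stopping.** Boosting a linear smoother is minimax optimal for smooth targets [4]. For greedy base learners, consistency is proved in [3, 26], and rates for sparse linear models in [16].

**Exact Recovery.** Our margin condition strengthens the exact recovery condition of Tropp [23], which yields exponential convergence of matching pursuit on sparse signals [11]. Elvira et al. [8] showed, for noiseless orthogonal matching pursuit, that exact recovery is possible in continuous dictionaries whose Gram kernel has a cusp. We also exploit a cusp. With noise, however, wrong thresholds do get selected, and we must control their cumulative effect.

**Smooth Functions with Jumps.** This model has a long history, with dedicated estimators in [1, 9, 18]. Filtering out the smooth part goes back to partially linear models [21], and Pein [18] observes that it preconditions the fused lasso. The suboptimality of linear smoothers for discontinuous targets is classical [7] and has been used to explain the success of neural networks [12, 13]. Lower bounds for single trees appear in [22].

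## 2 Heterogeneous Boosting with a Linear Subclass

In this section the training set is fixed, and only the choice of subclasses is random.

### 2.1 Preliminaries

We are given examples $x_1,\dots,x_n$ and labels $y\in\mathbb R^n$. We write $\langle u,v\rangle=\frac1n\sum_i u(x_i)v(x_i)$, with norm $\|\cdot\|$, and $\bar u=\langle u,1\rangle$.

The first subclass is a linear space $V$ that contains the constants. Let $P$ be the orthogonal projection onto $V$, and let $Q=\mathrm{Id}-P$. The second subclass is $\{a+a'g: a,a'\in\mathbb R,\ g\in\mathcal G\}$, where $\mathcal G=-\mathcal G$ is a finite set of functions with $\bar g=0$ and $\|g\|=1$. Regression stumps have this form, and we call an iteration that uses this subclass a *tree step*.

For the squared loss, the Newton step is the least-squares fit to the residual. This gives Algorithm 1, in which ties may be broken arbitrarily.

> **Algorithm 1: HNBM with two subclasses and squared loss**
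>
> 1. **initialize:** $f^0\in V$
> 2. **for** $m=0,\dots,M-1$:
>     - Set $r^m=y-f^m$ and $\nu_m=\max_{g\in\mathcal G}\langle r^m,g\rangle$.
>     - With probability $p_t$, take a maximizer $g$ and set $f^{m+1}=f^m+\epsilon_t(\bar r^m+\nu_m g)$.
>     - Otherwise, set $f^{m+1}=f^m+\epsilon Pr^m$.
> 3. **output:** $f^M$

Here $0<p_t<1$ and $0<\epsilon_t\le\epsilon\le1$. The algorithm of [17] is the case $f^0=0$ and $\epsilon_t=\epsilon$. A smaller $\epsilon_t$ corresponds to a penalty on the squared empirical norm of the tree.

### 2.2 The Margin Condition

Fix $g_1,\dots,g_s\in\mathcal G$, which are unknown to the algorithm. Let $\Pi$ be the orthogonal projection onto $U=V+\operatorname{span}\{g_1,\dots,g_s\}$.

**Definition 1 (Margin condition).** Let $0<\lambda\le1\le A$. The hypotheses $g_1,\dots,g_s$ satisfy the $(\lambda,A)$-margin condition if

$$\Big\|Q\sum_j a_jg_j\Big\|^2\ge\lambda\|a\|_1^2\qquad\text{for all }a\in\mathbb R^s,\tag{1}$$

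and if, for every $g\in\mathcal G$, the unique decomposition $g=\sum_j\beta_jg_j+v_g+g^\perp$ with $v_g\in V$ and $g^\perp\perp U$ satisfies

$$\|v_g\|\le A(1-\|\beta\|_1),\qquad \|g^\perp\|^2\le A\lambda(1-\|\beta\|_1).\tag{2}$$

The exact recovery condition, applied after projecting out $V$, asks that $\|\beta\|_1<1$ for all other hypotheses. Condition (2) allows the gap $1-\|\beta\|_1$ to be arbitrarily small, provided that selecting $g$ does correspondingly little damage.

### 2.3 Theoretical Guarantees

We call the residual $r^m$ *balanced* if $\|Pr^m\|\le\nu_m/(2A)$. Write $\tilde\nu_m=\max_{g\in\mathcal G}\langle Qr^m,g\rangle$. Random mixing maintains balance without the algorithm ever testing for it.

**Lemma 1.** *Let $A\ge1$. Suppose that $\epsilon_t\le1/4$, that $42Ap_t\epsilon_t\le(1-p_t)\epsilon$, and that $\|Pr^0\|\le\tilde\nu_0/(6A)$. Then $r^0,\dots,r^{M-1}$ are all balanced with probability at least*

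$$1-M^2\exp\Big(-\frac{1-p_t}{72A\epsilon_t}\Big).$$

The proof is given in Appendix A. The next result is deterministic.

**Theorem 2.** *Assume the $(\lambda,A)$-margin condition and $\epsilon_t\le1/(4A)$. Write $y=f+\xi$ in any way, and let $\zeta\ge0$ satisfy $|\langle\xi,g^\perp\rangle|\le\zeta\|g^\perp\|$ for all $g\in\mathcal G$. If Algorithm 1 makes $T$ tree steps, each from a balanced residual, then*

$$\|f^M-f-\Pi\xi\|^2\le\|f-\Pi f\|^2+2A\lambda\epsilon_t\zeta^2\,T+\Big(1-\frac{\lambda\epsilon_t}{3}\Big)^{T}\|r^0\|^2.\tag{3}$$

*Proof outline.* The selected hypothesis $g$ is at least as correlated with the residual as every $\pm g_j$. By balance and (2), this forces

$$\langle r^m,g^\perp\rangle\ge\frac{\nu_m\|g^\perp\|^2}{2A\lambda}.$$

Consequently, only the noise can increase the error outside $U$, and it adds at most $2A\lambda\epsilon_t\zeta^2$ per step to its square. Inside $U$, condition (1) gives geometric progress. Appendix B contains the full argument.

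Taking $\xi=0$ shows that, for arbitrary labels, the excess training loss over the least-squares fit in $U$ decays geometrically. Unlike the rate in [17], this one does not involve the minimum cosine angle of the whole hypothesis class.

## 3 A Minimax Optimal Boosting Machine

We now apply Theorem 2 to stumps and Fourier features.

Fix integers $d,s\ge1$, numbers $\sigma,R>0$, $\Delta\in(0,1/4]$ and $K\ge2$, and a continuous, strictly positive density $\rho_0$ on $[0,1]^d$. Unless stated otherwise, the positive constants $c,C,\eta,N_0$ depend only on these quantities, and $c,C$ may change from line to line. We take $n\ge3$. We write $\|\cdot\|_\rho$ for the norm of $L^2(\rho)$, $\|\cdot\|_2$ for the Lebesgue $L^2$ norm, and $x^{(l)}$ for the $l$-th feature.

**Assumption 1 (Data).** The $x_i$ are i.i.d. with a density $\rho$ such that $\|\rho-\rho_0\|_\infty\le\eta$. The labels are $y_i=f^*(x_i)+\xi_i$, where $\|f^*\|_\infty\le R$ and the $\xi_i$ are i.i.d. $\mathcal N(0,\sigma^2)$, independent of the features.

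### 3.1 Base Hypothesis Subclasses

**Linear Regressors with Fourier Features.** Let $\Lambda\subset\{0,\dots,N\}^d$ contain all frequencies in this cube that have at most one nonzero entry. We take

$$V=\operatorname{span}\Big\{\prod_{l=1}^d\cos(\pi k_lx^{(l)}):k\in\Lambda\Big\}.$$

The choice of $\Lambda$ ranges from an additive model to the full tensor product. The features may also be drawn at random, in the spirit of [19]. If $|\Lambda|\le n$, then $\lceil2|\Lambda|\log n\rceil$ uniform draws from $\Lambda$ span $V$ with probability at least $1-1/n$.

**Binary Decision Trees.** A *split* is a pair $\tau=(l,t)$, with indicator $\chi_\tau(x)=1\{x^{(l)}\le t\}$. A set of splits is *$h$-separated* if any two thresholds on the same feature differ by at least $h$. We use trees of depth one with splits in a candidate set $\mathcal T$. Thus $\mathcal G=\{\pm g_\tau:\tau\in\mathcal T\}$, where

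$$g_\tau=(\chi_\tau-\bar\chi_\tau)/\varsigma_\tau,\qquad\varsigma_\tau=\sqrt{\bar\chi_\tau(1-\bar\chi_\tau)}.$$

**Assumption 2 (Histogram).** The set $\mathcal T$ may depend on the features but not on the labels. There is a deterministic $h$ with

$$\frac{|\Lambda|\log n}{\eta\,n}\le Nh\le\eta\tag{4}$$

such that the following hold with probability at least $1-1/n$:

- The set $\mathcal T$ is $h$-separated, with thresholds in $[\Delta/K,1-\Delta/K]$.
- For each feature, every point of $[\Delta,1-\Delta]$ is within $Kh$ of a candidate threshold.

By Chernoff's bound, this covers the usual histograms with equally many examples per bin, combined with a minimum leaf size equal to a small fixed fraction of $n$. In that case $K$ depends only on $\rho_0$.

### 3.2 Fourier Features Precondition the Stumps

Removing the frequencies up to $N$ from a stump leaves a function concentrated within distance about $1/N$ of its threshold. Distant stumps then become nearly orthogonal, even when the features are dependent. The correlation between nearby stumps falls off linearly in the distance between their thresholds. Together, these two facts give the margin condition.

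**Lemma 3.** *There are constants $\eta,N_0,c,A$ such that the following holds under Assumptions 1 and 2, for $N\ge N_0$, with probability at least $1-2/n$. For every nonempty $(\Delta/K)$-separated set $S\subset\mathcal T$ with $|S|\le s$, the stumps $(g_\tau)_{\tau\in S}$ satisfy the $(c/N,A)$-margin condition.*

The proof is given in Appendices C and D.

### 3.3 Risk Bounds

Let $\mathcal J$ be the set of step functions $\sum_ja_j\chi_{\tau_j}$ with at most $s$ terms, $|a_j|\le R$, and $\Delta$-separated splits with thresholds in $[\Delta,1-\Delta]$. These thresholds need not belong to $\mathcal T$, and the jumps may be arbitrarily small. Let $\hat f$ be $f^M$ clipped to $[-R,R]$.

**Theorem 4.** *There are constants $\eta,N_0,c,C$ with the following property. Let Assumptions 1 and 2 hold, let $N\ge N_0$ and $M\le n^3$, and suppose that*

$$\epsilon_t\le\frac{c\,(1-p_t)}{\log n},\qquad p_t\epsilon_t\le c\,(1-p_t)\epsilon.\tag{5}$$

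*Set $\theta=p_t\epsilon_tM/N$. If $f^0=Py$, then*

$$\mathbb E\|\hat f-f^*\|_\rho^2\le C\Big(\inf_{u\in V+\mathcal J}\|u-f^*\|_\rho^2+\frac{|\Lambda|+\theta\log n}{n}+h+e^{-c\theta}\Big).\tag{6}$$

*If $f^0=0$, the same bound holds with the additional term $Cp_t\epsilon^{-1}\log n$.*

The proof is given in Appendix E. The only assumption on $f^*$ is boundedness. The additional term for $f^0=0$ accounts for the event that a tree is drawn before the first linear fit is essentially complete.

Let $\mathcal F_\alpha$ consist of the functions $f^*=\psi+u$ with $\|f^*\|_\infty\le R$ and $u\in\mathcal J$, where the coefficients of $\psi$ in the orthonormal cosine basis satisfy $\sum_k(1+|k|)^{2\alpha}\psi_k^2\le R^2$.

**Corollary 5.** *Let $\alpha>0$. Take $N=\lceil n^{1/(2\alpha+d)}\rceil$, $\Lambda=\{0,\dots,N\}^d$, and the smallest $h$ allowed by (4). In the setting of Theorem 4, with $f^0=Py$, $n$ large and $C\log n\le\theta\le|\Lambda|/\log n$,*

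$$\sup_{\|\rho-\rho_0\|_\infty\le\eta}\ \sup_{f^*\in\mathcal F_\alpha}\ \mathbb E\|\hat f-f^*\|_\rho^2\le Cn^{-2\alpha/(2\alpha+d)}.$$

*This is the minimax rate. It is also attained with $f^0=0$, $\epsilon_t=\epsilon=c/(2\log n)$ and $p_t=1/(n\log^2n)$.*

*Proof.* The infimum in (6) is at most $CN^{-2\alpha}$. All other terms are $O(N^d/n)$, including the additional term in the second setting. The matching lower bound holds already without jumps, by the classical construction from smooth bumps supported inside the cube [10, Ch. 3; 25, Ch. 2]. ∎

With $f^0=Py$, one may use a single learning rate of order $1/\log n$ and a small constant $p_t$. Then $O(N\log^2n)$ iterations suffice. Any larger $p_t<1$ is also allowed, provided that the tree steps are damped as in (5).

Theorem 4 has two further consequences:

- **Analytic smooth part.** If the coefficients of $\psi$ decay exponentially, take $N$ and $\theta$ to be large multiples of $\log n$. The risk is $O((\log n)^{\max(d,2)}/n)$ after $O(\log^3n)$ iterations.
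- **Additive smooth part.** If $\psi$ is additive, take the smallest admissible $\Lambda$ and $N\asymp n^{1/(2\alpha+1)}$. The risk is $O(n^{-2\alpha/(2\alpha+1)})$ for every fixed $d$.

## 4 Comparison with Homogeneous Machines

We call an estimator *rank-based* if its prediction at $x$ is unchanged when an increasing bijection of $[0,1]$ is applied to one feature of $x$ and of all the $x_i$. Internal randomness is held fixed.

Axis-aligned tree ensembles with constant leaves are rank-based when they use exact or quantile split finding and place thresholds at observed values. This holds for every depth, learning rate, subsampling scheme and leaf penalty, and it remains true under tuning by cross-validation. It includes Algorithm 1 with $p_t=1$, $f^0=0$ and the histograms described in Section 3.1.

We call an estimator *linear* if it has the form $\sum_iw_i(x)y_i$, where the weights may depend on the features and on internal randomness. Examples are kernel ridge regression, kernel boosting and Algorithm 1 with $p_t=0$, with hyper-parameters chosen without reference to the labels.

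**Theorem 6.** *For all $\eta>0$ and $a\in(0,R]$ there is $c>0$ such that the following hold for large $n$.*

*(a) Let $f^*(x)=a\cos(\pi x^{(1)})$. For every rank-based estimator $\tilde f$, there is a density with $\|\rho-\rho_0\|_\infty\le\eta$ for which $\mathbb E\|\tilde f-f^*\|_\rho^2\ge cn^{-2/3}$.*

*(b) Let $\rho=\rho_0$. For every linear estimator $\tilde f$, there is $t\in[1/4,3/4]$ such that $\mathbb E\|\tilde f-f^*\|_\rho^2\ge cn^{-1/2}$ for $f^*=a\chi_{(1,t)}$.*

The proof is given in Appendix F. Part (b) is the standard convexity argument [7, 12], included for completeness. Part (a) uses the fact that a smooth function of a feature need not be a smooth function of its rank.

For small $a$, both targets belong to $\mathcal F_\alpha$ and have an analytic smooth part. The worst-case risks below are therefore taken over the same sets of pairs $(\rho,f^*)$.

| Method | $\alpha$-smooth plus jumps | Analytic plus jumps |
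|---|---|---|
| Rank-based tree ensembles | $\Omega(n^{-2/3})$ | $\Omega(n^{-2/3})$ |
| Linear smoothers | $\Omega(n^{-1/2})$ | $\Omega(n^{-1/2})$ |
| HNBM | $\Theta(n^{-2\alpha/(2\alpha+d)})$ | $O((\log n)^{\max(d,2)}/n)$ |

## 5 Conclusion

We have shown that a random mixture of greedy stumps and Fourier regressors is minimax optimal for smooth functions with jumps. When $\alpha>d$, it is polynomially better than either component alone.

The analysis covers the squared loss, depth-one trees and unpenalized cosine features, with jumps along separated coordinate hyperplanes. It does not cover deeper trees in the mixture, other losses, the Gaussian frequencies used in SnapBoost, or the greedy subclass selection of KTBoost. We leave these cases open.

## Broader Impact

This work is theoretical and uses no personal data. Its guarantees concern mean squared error, and they do not certify the accuracy of individual predictions close to a threshold.

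## A Proof of Lemma 1

Let $z^*=1/(3A)$ and $z_0=z^*/2$. Set $z_{m+1}=z_m+3\epsilon_t$ after a tree step, and $z_{m+1}=(1-\epsilon)z_m$ otherwise. Note that $|\nu_m-\tilde\nu_m|\le\|Pr^m\|$.

We claim that $\|Pr^m\|\le z_m\tilde\nu_m$ whenever $z_0,\dots,z_{m-1}\le z^*$. This holds for $m=0$. A linear step multiplies $Pr^m$ by $1-\epsilon$ and leaves $\tilde\nu_m$ unchanged, so it preserves the claim.

At a tree step, $\nu_m\le\frac43\tilde\nu_m$. Subtracting $\epsilon_t\bar r^m$ does not increase $\|Pr^m\|$, because $\bar r^m$ is the projection of $Pr^m$ onto the constants. Hence

$$\|Pr^{m+1}\|\le\big(z_m+\tfrac43\epsilon_t\big)\tilde\nu_m,\qquad\tilde\nu_{m+1}\ge\big(1-\tfrac43\epsilon_t\big)\tilde\nu_m.$$

The claim follows because $z+\frac43\epsilon_t\le(z+3\epsilon_t)(1-\frac43\epsilon_t)$ for $z\le\frac13$ and $\epsilon_t\le\frac14$.

If also $z_m\le z^*$, then $\tilde\nu_m\le\frac32\nu_m$, so $r^m$ is balanced. It remains to bound the probability that some $z_m$ exceeds $z^*$.

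Put $\kappa=(1-p_t)/4$ and $Z_m=\exp(\kappa z_m/(3\epsilon_t))$. If $z_m\ge z_0$, then with $b=\kappa\epsilon/(18A\epsilon_t)$,

$$\mathbb E\Big[\frac{Z_{m+1}}{Z_m}\,\Big|\,z_m\Big]-1\le p_t(e^\kappa-1)-(1-p_t)(1-e^{-b})\le\tfrac87p_t\kappa-\tfrac12(1-p_t)\min(b,1).$$

The right side is nonpositive, since $\frac12(1-p_t)=2\kappa$ and $\frac12(1-p_t)b\ge\frac76p_t\kappa$. If instead $z_m<z_0$, then $Z_{m+1}\le2Z_0$. Therefore $\mathbb EZ_m\le(2m+1)Z_0$.

The event $z_m>z^*$ is the event $Z_m>Z_0^2$. By Markov's inequality and a union bound over $m<M$, the failure probability is at most $M^2/Z_0$. Finally, $\log Z_0=(1-p_t)/(72A\epsilon_t)$. ∎

## B Proof of Theorem 2

Define

$$e^m=f+\Pi\xi-f^m=r^m-(\xi-\Pi\xi),\qquad J^m=e^m-\Pi e^m,\qquad\omega=2A\lambda\epsilon_t\zeta^2.$$

Then $\|e^m\|^2=\|\Pi r^m\|^2+\|J^m\|^2$, and $J^0=f-\Pi f$ because $f^0\in V$. A linear step leaves $J^m$ unchanged and does not increase $\|e^m\|$.

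Now consider a tree step that selects $g$. We drop the index $m$ and mark updated quantities with a prime.

**Step 1: the error outside $U$.** By the greedy choice, $|\langle r,g_j\rangle|\le\nu$ for all $j$. Balance and (2) give

$$\langle r,g^\perp\rangle\ge\nu-\nu\|\beta\|_1-\|Pr\|\,\|v_g\|\ge\frac\nu2(1-\|\beta\|_1)\ge\frac{\nu\|g^\perp\|^2}{2A\lambda}.$$

We have $J'=J-\epsilon_t\nu g^\perp$ and $\langle J,g^\perp\rangle=\langle r-\xi,g^\perp\rangle$. With $b=\nu\|g^\perp\|$, it follows that

$$\|J'\|^2-\|J\|^2\le\epsilon_t\Big(-\frac{b^2}{A\lambda}+2\zeta b+\epsilon_tb^2\Big)\le\epsilon_t\Big(-\frac{b^2}{2A\lambda}+2\zeta b\Big)\le\omega.\tag{7}$$

**Step 2: the total error.** We have $\langle e,1\rangle=\bar r$ and $\langle e,g\rangle=\nu-\langle\xi,g^\perp\rangle$. Also $\|g^\perp\|^2\le A\lambda$ by (2). Expanding $e'=e-\epsilon_t(\bar r+\nu g)$ gives

$$\|e'\|^2-\|e\|^2\le-\tfrac32\epsilon_t\nu^2+2\epsilon_t\nu\zeta\sqrt{A\lambda}\le-\epsilon_t\nu^2+\omega.\tag{8}$$

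**Step 3: the error inside $U$.** Write $w=(\Pi-P)r=Q\sum_ja_jg_j$. By balance and (1),

$$\|w\|^2=\sum_ja_j\langle Qr,g_j\rangle\le\tfrac32\nu\|a\|_1\le\tfrac32\nu\|w\|/\sqrt\lambda.$$

Consequently,

$$\|\Pi r\|^2=\|Pr\|^2+\|w\|^2\le3\nu^2/\lambda.\tag{9}$$

**Step 4: conclusion.** Let $T_m$ count the tree steps among the first $m$ iterations, and set $D_m=\|e^m\|^2-\|J^0\|^2-\omega T_m$. Summing (7) shows that $D_m\le\|\Pi r^m\|^2$.

At a tree step, (8) and (9) therefore give

$$D_{m+1}\le D_m-\tfrac13\lambda\epsilon_t\|\Pi r^m\|^2\le\big(1-\tfrac13\lambda\epsilon_t\big)D_m.$$

At a linear step, $D_{m+1}\le D_m$. Since $D_0\le\|r^0\|^2$, we obtain (3). ∎

## C Empirical Norms

For $t\in(0,1)$, let $q_t$ be the function $1\{x\le t\}$ on $[0,1]$ minus its cosine expansion up to degree $N$. For $x\ne t$,

$$q_t(x)=\sum_{k>N}\frac{2\sin(\pi kt)\cos(\pi kx)}{\pi k}.$$

For $\tau=(l,t)$, put $q_\tau(x)=q_t(x^{(l)})$, so that $\chi_\tau-q_\tau\in V$. Let $E_{\mathcal T}=V+\operatorname{span}\{\chi_\tau:\tau\in\mathcal T\}$. A *slab* is a set $I=\{t<x^{(l)}\le t'\}$ with $0\le t<t'\le1$, and its width is $|I|=t'-t$.

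**Lemma 7.** *For every $\gamma\in(0,1/2)$ and every sufficiently small $\eta$, depending on $\gamma$, Assumption 1 and (4) imply that the following hold with probability at least $1-1/n$.*

*(a) For every $h$-separated $\mathcal T$ with thresholds in $[\Delta/K,1-\Delta/K]$, and all $u,u'\in E_{\mathcal T}$,*
$$|\langle u,u'\rangle-\langle u,u'\rangle_{\rho_0}|\le\gamma\|u\|_{\rho_0}\|u'\|_{\rho_0}.$$

*(b) For every slab with $|I|\ge h$ and every $v\in V$,*
$$c|I|\le\|1_I\|^2\le C|I|,\qquad\|1_Iv\|^2\le CN|I|\,\|v\|^2.$$

*(c) For slabs on different features with $|I|\ge h$ and $|I'|\ge\gamma$, we have $\|1_{I\cap I'}\|^2\le C|I||I'|$.*

*The constants $c,C$ do not depend on $\gamma$.*

*Proof.* We take $\eta\le\min(\Delta/K,\frac12\min\rho_0)$. Then $\|\cdot\|_2$, $\|\cdot\|_\rho$ and $\|\cdot\|_{\rho_0}$ are equivalent norms.

**Step 1: an inverse inequality.** Let $w$ be a linear combination of functions $q_t$ whose thresholds are at distance at least $h$ from each other and from $0$ and $1$. Away from the thresholds, $w'$ equals a single sine polynomial of degree at most $N$. Hence $\|w''\|_2\le\pi N\|w'\|_2$, where derivatives are taken piecewise.

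Cut $[0,1]$ at the thresholds, and subdivide further into intervals $L$ with lengths in $[h,2h]$. The standard interpolation and embedding inequalities [2], rescaled to $L$, give

$$\int_Lw'^2\le Ch^{-2}\int_Lw^2+Ch^2\int_Lw''^2,\qquad\sup_Lw^2\le Ch^{-1}\int_Lw^2+Ch\int_Lw'^2.$$

Sum over $L$. Since $Nh\le\eta$ is small, the term involving $w''$ can be absorbed, and we obtain

$$\|w'\|_2\le C\|w\|_2/h,\qquad\sum_L\sup_Lw^2\le C\|w\|_2^2/h.\tag{10}$$

Every $u\in E_{\mathcal T}$ can be written as $u=v+\sum_lw_l(x^{(l)})$, with $v\in V$ and each $w_l$ as above. The terms have disjoint sets of frequencies, so they are orthogonal for Lebesgue measure. Together with $\|v\|_\infty^2\le2^d|\Lambda|\,\|v\|_2^2$, this yields

$$\|u\|_\infty^2\le C(|\Lambda|+1/h)\|u\|_2^2.\tag{11}$$

**Step 2: a fixed fine grid.** We use the matrix Chernoff inequality [24] in the following form. Let $W$ be a sum of independent positive semidefinite $D\times D$ matrices, each of norm at most $B$.

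- If $\mathbb EW=\mathrm{Id}$ and $0<\kappa<1$, then $\mathbb P(\|W-\mathrm{Id}\|_{\rm op}>\kappa)\le2De^{-\kappa^2/(3B)}$.
- If $\|\mathbb EW\|_{\rm op}\le b$, then $\mathbb P(\|W\|_{\rm op}>6b)\le D\,2^{-6b/B}$.

Fix $\kappa\le1/4$. Divide each feature into equal cells of width $h'\in[\kappa h/2,\kappa h]$, and let $E'$ be spanned by $V$ and the indicators of the corresponding grid slabs. Since $|\Lambda|\ge N$, condition (4) gives $|\Lambda|+1/h\le2\eta n/\log n$. We apply the inequality three times.

First, apply it to the Gram matrix of an $L^2(\rho)$-orthonormal basis of $E'$. By (11) with $h'$ in place of $h$, we may take $B=C\eta/(\kappa\log n)$. This gives

$$\big|\|u\|^2-\|u\|_\rho^2\big|\le\kappa\|u\|_\rho^2\qquad\text{for all }u\in E'.\tag{12}$$

Second, for each grid slab $I$, apply it to the quadratic form $\|1_Iv\|^2$ on $(V,\|\cdot\|_2)$. By Cauchy–Schwarz, the integral of $v^2$ over a hyperplane $x^{(l)}=t$ is at most $(2N+1)\|v\|_2^2$. We may thus take $b=CNh'$ and $B=C|\Lambda|/n$, so that $b/B\ge c\kappa\eta^{-1}\log n$. This gives $\|1_Iv\|^2\le CNh'\|v\|_2^2$.

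Third, partition each feature into coarse cells with widths in $[\gamma/2,\gamma]$. Apply the scalar case, with $b=Ch'\gamma$ and $B=1/n$, to each intersection of a grid slab with a coarse slab on another feature. This bounds its empirical mass by $Ch'\gamma$.

If $\eta$ is small in terms of $\kappa$ and $\gamma$, all these bounds hold together with probability at least $1-1/n$. A slab with $|I|\ge h$ contains grid slabs of total width at least $|I|/2$, and is covered by grid slabs of total width at most $2|I|$. Likewise, $I'$ is covered by coarse slabs of total width at most $3|I'|$. This proves (b) and (c).

**Step 3: arbitrary thresholds.** Let $u=v+\sum_lw_l\in E_{\mathcal T}$. Replace each $w_l$ by its Lebesgue averages over the grid cells, and call the result $\tilde u\in E'$. Let $o_l\in E'$ equal the oscillation of $w_l$ on each cell.

A cell contains at most one jump of $w_l$. By (10),

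$$\|o_l\|_2^2\le2h'\sum(\text{jumps of }w_l)^2+2h'^2\|w_l'\|_2^2\le C\kappa\|w_l\|_2^2.$$

Since $|u-\tilde u|\le\sum_lo_l$, applying (12) to each $o_l$ gives

$$\|u-\tilde u\|+\|u-\tilde u\|_\rho\le C\sqrt\kappa\,\|u\|_2.$$

Applying (12) to $\tilde u$ now shows that $\|u\|^2=(1+O(\sqrt\kappa+\eta))\|u\|_{\rho_0}^2$. Choose $\kappa$ and then $\eta$ small. Part (a) follows by polarization. ∎

## D Proof of Lemma 3

We work on the events of Assumption 2 and Lemma 7. In this appendix, $o(1)$ denotes a quantity that can be made uniformly as small as we wish by choosing first $\gamma$ small and then $N_0$ large. All thresholds lie in $[\Delta/K,1-\Delta/K]$. Write $S=\{\tau_j\}$ with $\tau_j=(l_j,t_j)$.

**Step 1: trigonometric estimates.** Define

$$\Sigma(u)=\sum_{k>N}\frac{\sin\pi ku}{\pi k},\qquad G(u)=\sum_{k>N}\frac{\cos\pi ku}{(\pi k)^2}.$$

The function $\Sigma$ is bounded uniformly in $N$, and $G(0)\asymp1/N$. Summation by parts gives

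$$|\Sigma(u)|+N|G(u)|\le\frac{C}{N\operatorname{dist}(u,2\mathbb Z)}.\tag{13}$$

For $x\ne t$ we have $q_t(x)=\Sigma(t-x)+\Sigma(t+x)$. Parseval's identity gives $\int q_tq_{t'}=G(t-t')-G(t+t')$. Therefore

$$|q_t(x)|\le\frac{C}{1+N|x-t|},\qquad\int_0^1q_tq_{t'}=G(t-t')+O(N^{-2}).\tag{14}$$

The cosine polynomial $1\{x\le t\}-q_t(x)$ equals $\frac12-\Sigma(2t)$ at $x=t$, and its derivative is at most $2N$ in absolute value. Hence

$$q_t(x)=1\{x\le t\}-\tfrac12+O(N|x-t|+1/N).\tag{15}$$

Finally, for each $\delta>0$ there is $c_\delta\in(0,1)$ such that, for large $N$,

$$|G(u)|\le(1-c_\delta)G(0)\qquad\text{whenever }\delta/N\le|u|\le1.\tag{16}$$

For large $N|u|$, this follows from (13). For bounded $z=Nu$, the function $NG(z/N)$ converges uniformly to $\int_1^\infty\cos(\pi\omega z)(\pi\omega)^{-2}d\omega$. This limit is continuous, and its absolute value is strictly smaller at every $z\ne0$ than at $z=0$. Compactness gives (16).

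**Step 2: $q_\tau$ is almost orthogonal to $V$.** By the Weierstrass theorem, there is a cosine polynomial $\rho_1$ of degree at most $\sqrt N$ in each variable with $\|\rho_1-\rho_0\|_\infty=o(1)$.

For $v\in V$, the product $\rho_1v$ has degree at most $N+\sqrt N$ in each variable. The part of $q_\tau$ with frequencies in $(N,N+\sqrt N]$ has norm $O(N^{-3/4})$, so $|\int q_\tau\rho_1v|\le CN^{-3/4}\|v\|_2$. Since $\|q_\tau\|_2\le CN^{-1/2}$, Lemma 7(a) gives $|\langle q_\tau,v\rangle|\le o(N^{-1/2})\|v\|$. That is,

$$\|Pq_\tau\|=o(N^{-1/2}).\tag{17}$$

**Step 3: the Gram kernel.** Let $\Psi(\tau,\tau')=\langle Q\chi_\tau,Q\chi_{\tau'}\rangle$. Since $Q\chi_\tau=Qq_\tau$, (17) and Lemma 7(a) give

$$\Psi(\tau,\tau')=\langle q_\tau,q_{\tau'}\rangle_{\rho_0}+o(1/N).$$

For splits on different features, (14) bounds the inner product on the right by $C(\log N/N)^2$.

For splits on the same feature, it is an integral against a continuous marginal density of $\rho_0$. By (14), the squared norm of $q_{t'}$ outside $[t'-N^{-1/2},t'+N^{-1/2}]$ is $o(1/N)$. We may therefore replace the marginal density by its value at $t'$, at a cost of $o(1/N)$.

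Let $\varrho_j$ be the marginal density of feature $l_j$ under $\rho_0$ at $t_j$. For $\tau=(l,t)$, we have shown that

$$\Psi(\tau,\tau_j)=1\{l=l_j\}\,\varrho_jG(t-t_j)+o(1/N).\tag{18}$$

By separation, the matrix $\Gamma=[\Psi(\tau_j,\tau_k)]_{j,k}$ equals $G(0)(\operatorname{diag}(\varrho_j)+o(1))$. By Lemma 7(b), $\bar\chi_\tau\in[c,1-c]$ and so $\varsigma_\tau\asymp1$. Thus (1) holds with $\lambda=c/N$.

The coefficients of $g_\tau$ in Definition 1 are

$$\beta_j=b_j\,\varsigma_{\tau_j}/\varsigma_\tau,\qquad\text{where }b=\Gamma^{-1}[\Psi(\tau,\tau_j)]_j.\tag{19}$$

We also have $|\varsigma_{\tau_j}/\varsigma_\tau-1|\le C|\bar\chi_\tau-\bar\chi_{\tau_j}|$.

Condition (2) is trivial for $\tau\in S$ and is unchanged under $g\mapsto-g$. For the remaining splits we distinguish two cases, using a small constant $\delta$ chosen in the next step.

**Step 4: splits near $S$.** Suppose that $l=l_j$ and $0<|t-t_j|\le\delta/N$. Let $I$ be the slab between $t$ and $t_j$, and set $\mu=\|1_I\|^2$. Then $\chi_\tau-\chi_{\tau_j}=\pm1_I$, with the sign of $t-t_j$.

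Since $|I|\ge h$, Lemma 7(b) gives $\mu\asymp|I|$. It also gives $|\langle1_I,v\rangle|\le\sqrt\mu\,\|1_Iv\|\le C\mu\sqrt N\|v\|$ for $v\in V$, so that

$$\|P1_I\|\le C\mu\sqrt N.\tag{20}$$

By (17) and (20),

$$\Psi(\tau,\tau_k)-\Psi(\tau_j,\tau_k)=\pm\langle1_I,q_{\tau_k}\rangle+o(\mu).$$

We evaluate the first term on the right in three cases.

- If $k=j$, it equals $\mu(-\frac12+O(\delta)+o(1))$ for either sign, by (15).
- If $k\ne j$ and $l_k=l_j$, it is $O(\mu/N)$, by (14) and separation.
- If $l_k\ne l_j$, split $I$ according to whether $x^{(l_k)}$ is within $\gamma$ of $t_k$. Lemma 7(c) and (14) bound the term by $C\mu(\gamma+1/(N\gamma))=o(\mu)$.

Let $\mathbf e_j$ be the $j$-th unit vector, and put $\upsilon=\mu/(2\varrho_jG(0))$. Then $\upsilon\asymp N\mu$ and $\upsilon\le C\delta$. Using (19) and $\varsigma_{\tau_j}/\varsigma_\tau=1+O(\upsilon/N)$, we obtain

$$\beta=(1-\upsilon)\mathbf e_j+\upsilon\,\big(O(\delta)+o(1)\big).$$

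Fix $\delta$ so small that $\upsilon\le1$ and the $O(\delta)$ term has $\ell_1$ norm at most $1/4$. Once the $o(1)$ term is equally small,

$$1-\|\beta\|_1\ge\upsilon/2,\qquad\|\beta-\mathbf e_j\|_1\le2\upsilon.$$

The function $g_\tau$ differs from an element of $U$ by $\pm1_I/\varsigma_\tau$. Therefore $\|g_\tau^\perp\|^2\le C\mu\le C\upsilon/N$. Furthermore, by (20),

$$\|v_{g_\tau}\|\le\|P(g_\tau-g_{\tau_j})\|+\|\beta-\mathbf e_j\|_1\le C\mu\sqrt N+2\upsilon\le C\upsilon.$$

This proves (2) for these splits.

**Step 5: all other splits.** Now $|t-t_j|>\delta/N$ whenever $l=l_j$. By (18),

$$b_j=1\{l=l_j\}\,G(t-t_j)/G(0)+o(1).$$

At most one index $j$ has $l_j=l$ and $|t-t_j|\le N^{-1/2}$. For that index, $\varsigma_{\tau_j}/\varsigma_\tau=1+o(1)$, so (16) gives $|\beta_j|\le1-c_\delta+o(1)$. All other coefficients are $o(1)$, by (13).

Hence $1-\|\beta\|_1\ge c_\delta/2$ for small $\gamma$ and large $N_0$. Also $\|v_{g_\tau}\|\le1+\|\beta\|_1\le2$ and $\|g_\tau^\perp\|^2\le\|q_\tau\|^2/\varsigma_\tau^2\le C/N$. This proves (2) with a constant $A$. ∎

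## E Proof of Theorem 4

Fix $u^*=v^*+\sum_ja_j\chi_{(l_j,t_j^*)}\in V+\mathcal J$. We may assume that there is at least one split, possibly with coefficient zero. We work on the events of Assumption 2 and Lemma 7, on which the conclusion of Lemma 3 holds.

Round each $t_j^*$ to a nearest candidate threshold. Call the resulting set of splits $S$ and the resulting function $u$. For small $\eta$ we have $Kh\le\Delta/4$, so $S$ is $(\Delta/2)$-separated. It therefore satisfies the margin condition with $\lambda=c/N$. Moreover $u\in U$ and $|u-f^*|\le F$, where

$$F(x)=|u^*(x)-f^*(x)|+R\sum_j1\{|x^{(l_j)}-t_j^*|\le Kh\}.$$

The function $F$ is deterministic, and

$$\mathbb E\|F\|^2=\|F\|_\rho^2\le2\|u^*-f^*\|_\rho^2+Ch.$$

**The noise.** Conditionally on the features, $U$ and $\mathcal G$ are fixed, and $|\mathcal G|\le Cn$. Each $\langle\xi,g^\perp\rangle$ is a centered Gaussian with variance $\sigma^2\|g^\perp\|^2/n$. Hence $\zeta^2=4\sigma^2\log n/n$ is admissible in Theorem 2, except with probability $C/n$. The conditional expectation of $\|\Pi\xi\|^2$ is at most $\sigma^2(|\Lambda|+s)/n$.

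**Balance when $f^0=Py$.** Here $Pr^0=0$. By Lemma 1, condition (5) and $M\le n^3$, all tree steps start from balanced residuals, except with probability $1/n$.

**Balance when $f^0=0$.** For $\tau\in S$ we have $\tilde\nu_0\ge|\langle y,Qg_\tau\rangle|$. By (1), this inner product is conditionally Gaussian with standard deviation at least $\sigma\sqrt{\lambda/n}\ge c/n$. Thus, except with probability $C/n$, both $\tilde\nu_0\ge n^{-2}$ and $\|y\|^2\le n$.

Let $m_0=\lceil C\epsilon^{-1}\log n\rceil$. Except with probability $p_tm_0$, there is no tree step among the first $m_0$ iterations. If $M\le m_0$, there is then nothing to check. Otherwise $\tilde\nu_{m_0}=\tilde\nu_0$ and

$$\|Pr^{m_0}\|\le(1-\epsilon)^{m_0}\|y\|\le\tilde\nu_{m_0}/(6A),$$

so Lemma 1 applies from iteration $m_0$ onwards.

**The risk.** On the intersection of the events above, Theorem 2 with $f=f^*$ gives

$$\|f^M-f^*\|^2\le2\|\Pi\xi\|^2+2\|F\|^2+4A\lambda\epsilon_t\zeta^2T+2\big(1-\tfrac13\lambda\epsilon_t\big)^T\|y\|^2.$$

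The variable $T$ is binomial with parameters $(M,p_t)$ and is independent of the data. Therefore

$$\mathbb E[\lambda\epsilon_tT]\le C\theta,\qquad\mathbb E\big(1-\tfrac13\lambda\epsilon_t\big)^T=\big(1-\tfrac13p_t\lambda\epsilon_t\big)^M\le e^{-c\theta}.$$

Also $\mathbb E\|y\|^2\le R^2+\sigma^2$. Since $f^M-u\in E_{\mathcal T}$, Lemma 7(a) gives

$$\|\hat f-f^*\|_\rho\le\|f^M-u\|_\rho+\|F\|_\rho\le C\big(\|f^M-f^*\|+\|F\|\big)+\|F\|_\rho.$$

Outside these events, $\|\hat f-f^*\|_\rho^2\le4R^2$. Taking expectations, and then the infimum over $u^*$, proves both statements. ∎

## F Proof of Theorem 6

We use the following form of Assouad's lemma [25, Ch. 2]. Let $I_1,\dots,I_B$ be disjoint sets. Let $f_\omega$, $\omega\in\{\pm1\}^B$, be functions that depend on $\omega$ only through $\omega_k$ on $I_k$, and not at all outside these sets. Suppose that flipping any one sign changes $f_\omega$ by a function whose squared $L^2(\rho_0)$ norm lies in $[c/n,C/n]$. Under the design $\rho_0$, neighboring models then have Kullback–Leibler divergence at most $C/(2\sigma^2)$. Consequently, every estimator has risk at least $c'B/n$ on average over $\omega$.

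**Part (a).** Let $L=\lceil n^{1/3}\rceil$, and let $\varphi\ne0$ be smooth and supported in $(0,1)$. Define

$$W_\omega(t)=t+\frac\kappa L\sum_k\omega_k\varphi(Lt-k),$$

where the sum runs over the $B\asymp L$ integers $k$ with $[k/L,(k+1)/L]\subset[1/4,3/4]$. For a small constant $\kappa>0$, this is an increasing bijection of $[0,1]$. We let it act on the first feature.

Let $\rho_\omega$ be the image of $\rho_0$ under $W_\omega$. We have $|W_\omega(t)-t|+|W_\omega'(t)-1|\le C\kappa$, and $\rho_0$ is uniformly continuous. Hence $\|\rho_\omega-\rho_0\|_\infty\le\eta$ if $\kappa$ is small enough.

By a change of variables, a rank-based estimator has the same risk under $(\rho_\omega,f^*)$ as under $(\rho_0,f^*\circ W_\omega)$. The derivative of $a\cos(\pi t)$ is bounded away from zero on $[1/4,3/4]$. Flipping one sign therefore changes $f^*\circ W_\omega$ by a function of squared norm $\asymp L^{-3}\asymp1/n$. By Assouad's lemma, the risk is at least $cL/n\ge cn^{-2/3}$ for some $\omega$.

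**Part (b).** The risk of a linear estimator at $f$ has the form $\mathcal Q(f)+\mathcal V$, where $\mathcal Q$ is a nonnegative quadratic form and $\mathcal V$ does not depend on $f$. Let $B=\lceil\sqrt n\rceil$ and $t_k=\frac14+\frac k{2B}$ for $0\le k\le B$. We may assume that the risk is finite at each $a\chi_{(1,t_k)}$. Define

$$u_k=\tfrac a2\big(\chi_{(1,t_k)}-\chi_{(1,t_{k-1})}\big),\qquad f_\omega=B^{-1/2}\sum_{k=1}^B\omega_ku_k.$$

Averaging over the signs, and then using the convexity and symmetry of $\mathcal Q$, gives

$$2^{-B}\sum_\omega\mathcal Q(f_\omega)=\frac1B\sum_k\mathcal Q(u_k)\le\max_k\mathcal Q\big(a\chi_{(1,t_k)}\big).$$

Flipping one sign changes $f_\omega$ by a function of squared norm $\asymp B^{-2}\asymp1/n$. By Assouad's lemma, the average risk over the $f_\omega$ is at least $cB/n\ge cn^{-1/2}$. The displayed inequality shows that the risk at some $a\chi_{(1,t_k)}$ is at least as large. ∎
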